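# A SHORT PROOF OF WEAK AND LINEAR CONVERGENCE FOR THE GENERALIZED PROXIMAL POINT ALGORITHM WITH ALTERNATING INERTIAL STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shehu and Ezeora [J. Nonlinear Var. Anal. 5 (2021), 881-892] studied the proximal point algorithm with relaxation $\gamma\in(0,2)$ and alternating inertia $0\le\alpha<(2-\gamma)/\gamma$, for a maximal monotone operator on a real Hilbert space. Their theorems give weak convergence if the operator has a zero, and eventual linear convergence if its inverse is Lipschitz continuous at the origin. We derive both theorems from one inequality, which is proved by expanding a square. The inequality is applied to the extrapolated points, which satisfy a one-step recursion. No inertial term has to be estimated, and there is no case distinction on $\gamma$. The argument also improves their linear rate and closes a gap in the proof of their explicit bound, which holds for all large indices but can fail for small ones.

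**Keywords.** Alternated inertia; Fejér monotonicity; Linear convergence; Maximal monotone operator; Proximal point algorithm.

## 1. Introduction

Let $H$ be a real Hilbert space, and let $T:H\to2^H$ be maximal monotone. We are concerned with the problem
$$\text{find } x\in H \text{ such that } 0\in T(x), \tag{1.1}$$
whose solution set is written $zer(T)$. Fix $c>0$, and put $J:=(I+cT)^{-1}$.

The proximal point algorithm (PPA) of Martinet [1] and Rockafellar [2] iterates $J$. Its generalized form replaces $J$ by $I-\gamma(I-J)$ with $\gamma\in(0,2)$. Eckstein and Bertsekas [3] proved weak convergence of this form when (1.1) is solvable, allowing $\gamma$ to vary in a compact subset of $(0,2)$. When $T^{-1}$ is Lipschitz continuous at $0$, Tao and Yuan [4] obtained a linear rate. Gu and Yang [5] found the optimal one-step factor; see also Ouyang [6].

Inertial extrapolation, as in Alvarez and Attouch [7], can destroy the Fejér monotonicity of the iterates. Mu and Peng [8] recovered it along a subsequence by extrapolating only at every second step. Iutzeler and Hendrickx [9, Lemma 6] extended their proof to averaged operators on $\mathbb R^N$. Shehu and Ezeora [10] then treated the following method in Hilbert space: given $z^0,z^1\in H$, for $k\ge1$ set
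$$w^k=\begin{cases}z^k,& k\text{ even},\\ z^k+\alpha(z^k-z^{k-1}),& k\text{ odd},\end{cases}\qquad z^{k+1}=w^k-\gamma(w^k-Jw^k). \tag{1.2}$$

Their proof of weak convergence [10, Theorem 3.1] combines five relations into a two-step estimate, and then treats the even and odd iterates in turn. Their proof of linear convergence [10, Theorem 3.2] uses two lemmas taken or adapted from [4], separates the cases $\gamma<1$, $\gamma=1$ and $\gamma>1$, and returns to the two-step estimate. Even without inertia, the rate proofs in [4, 5, 6] split into cases according to the relaxation parameter.

The purpose of this paper is to give:

- one inequality (Lemma 2.1), proved without cases, that serves for both Fejér monotonicity and the linear rate;
- a proof of [10, Theorem 3.1] that follows the single sequence $\{w^k\}$ and estimates no inertial term;
- a proof of [10, Theorem 3.2] under the same hypotheses, with a strictly better rate and with the explicit bound justified for all large $k$;
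- a priori and a posteriori error estimates in the setting of that theorem, valid from the index at which the Lipschitz condition applies.

Several ingredients come from earlier work. Iutzeler and Hendrickx [9, Section 3.3.2] pointed out that alternated inertia is equivalent to alternated relaxation, and displayed this for the gradient method. Our recursion (3.1) is their observation applied to (1.2). The two branches of the inequality in Lemma 2.1 arise separately inside the proof of [4, Theorem 3.5]. The short argument on weak cluster points is the classical one associated with Opial [11] and Browder [12], and we write it out without claiming to improve it. Our contribution is to prove the inequality in one step and to show that, applied to $\{w^k\}$, it replaces the separate estimates listed above. No convergence theorem is quoted in the proofs.

## 2. Preliminaries

Monotonicity of $T$ means that $\langle x-y,f-g\rangle\ge0$ whenever $f\in T(x)$ and $g\in T(y)$. Maximality means that $T$ has no proper monotone extension. By Minty's theorem [13], the resolvent $J$ is then single-valued and defined on all of $H$, so (1.2) is well defined.

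Write $F:=I-J$. The definition of $J$ gives
$$c^{-1}Fx\in T(Jx),\qquad Fx=0\iff x\in zer(T). \tag{2.1}$$
Hence, by monotonicity,
$$\langle Jx-Jy,\;Fx-Fy\rangle\ge0\qquad\forall x,y\in H. \tag{2.2}$$

Following [2], $T^{-1}$ is *Lipschitz continuous at $0$ with modulus $a>0$* if $zer(T)$ consists of a single point $z^*$ and, for some $\delta>0$,
$$\|x-z^*\|\le a\|v\|\quad\text{whenever } v\in T(x)\text{ and }\|v\|\le\delta. \tag{2.3}$$

A sequence is *Fejér monotone* with respect to a set if its distance to each point of the set is nonincreasing. A sequence $\{z^k\}$ converges *R-linearly* to $z^*$ if $\limsup_k\|z^k-z^*\|^{1/k}<1$. We use the standard fact that bounded sequences in $H$ have weakly convergent subsequences.

Put
$$m(\lambda):=\min\{\lambda,\;2\lambda-\lambda^2\},$$
so that $0<m(\lambda)\le1$ for $\lambda\in(0,2)$. The next lemma says that a step with relaxation $\lambda$ makes at least $m(\lambda)$ times the progress of an ordinary proximal step.

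**Lemma 2.1.** *Let $z^*\in zer(T)$, and set $D(x):=\|x-z^*\|^2-\|Jx-z^*\|^2$. For all $x\in H$ and $\lambda\in[0,2]$, we have $D(x)\ge\|Fx\|^2$ and*
$$\|x-\lambda Fx-z^*\|^2\le\|x-z^*\|^2-m(\lambda)D(x). \tag{2.4}$$

*Proof.* Let $u=Jx-z^*$ and $r=Fx$. Then $x-z^*=u+r$, and $\langle u,r\rangle\ge0$ by (2.2) with $y=z^*$. Expanding the square gives
$$\|x-z^*\|^2-\|x-\lambda Fx-z^*\|^2=\lambda\cdot2\langle u,r\rangle+(2\lambda-\lambda^2)\|r\|^2. \tag{2.5}$$
For $\lambda=1$ this reads $D(x)=2\langle u,r\rangle+\|r\|^2$, so $D(x)\ge\|r\|^2$. In (2.5), the same two nonnegative terms carry coefficients that are at least $m(\lambda)$. This is (2.4). $\square$

## 3. Main Results

### 3.1. Weak convergence results.

**Theorem 3.1** ([10, Theorem 3.1]). *Let $T:H\to2^H$ be maximal monotone, let $c>0$, and assume that*

(i) $\gamma\in(0,2)$;

(ii) $0\le\alpha<\frac{2-\gamma}{\gamma}$;

(iii) $zer(T)\neq\emptyset$.

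*Then, for any $z^0,z^1\in H$, the sequence $\{z^k\}$ defined by (1.2) converges weakly to a point of $zer(T)$. Moreover, $\{z^{2k}\}_{k\ge1}$ is Fejér monotone with respect to $zer(T)$.*

*Proof.* If $k$ is odd, then $w^{k+1}=z^{k+1}$. If $k$ is even, then $z^k=w^k$, so $w^{k+1}=w^k+(1+\alpha)(z^{k+1}-w^k)$. Since $z^{k+1}-w^k=-\gamma Fw^k$, we have for all $k\ge1$
$$w^{k+1}=w^k-\lambda_kFw^k,\qquad \lambda_k:=\begin{cases}\gamma,&k\text{ odd},\\(1+\alpha)\gamma,&k\text{ even}.\end{cases} \tag{3.1}$$
By (i) and (ii), both values of $\lambda_k$ lie in $(0,2)$, so $\mu:=\min_k m(\lambda_k)>0$. Lemma 2.1 gives
$$\|w^{k+1}-z^*\|^2\le\|w^k-z^*\|^2-\mu\|Fw^k\|^2\qquad\forall z^*\in zer(T). \tag{3.2}$$
Thus $\|w^k-z^*\|$ decreases to a limit, $\{w^k\}$ is bounded, and $Fw^k\to0$. In particular, $z^{2k}=w^{2k}$ is Fejér monotone.

Let $w^{k_j}\rightharpoonup p$ be a weakly convergent subsequence. Then also $Jw^{k_j}=w^{k_j}-Fw^{k_j}\rightharpoonup p$, and (2.2) gives
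$$0\le\langle Jw^{k_j}-Jp,\;Fw^{k_j}-Fp\rangle\longrightarrow-\|Fp\|^2 .$$
Hence $p\in zer(T)$. If $p'$ is the weak limit of another subsequence, then $p'\in zer(T)$ too, and so
$$2\langle w^k,p-p'\rangle=\|w^k-p'\|^2-\|w^k-p\|^2+\|p\|^2-\|p'\|^2$$
converges. Passing to the two subsequences gives $\langle p,p-p'\rangle=\langle p',p-p'\rangle$, that is, $p=p'$. Therefore $w^k\rightharpoonup p$, and $z^{k+1}=w^k-\gamma Fw^k\rightharpoonup p$. $\square$

**Remark 3.1.** The upper bound in (ii) says precisely that the second relaxation parameter, $(1+\alpha)\gamma$, is less than $2$.

Theorem 3.1 also holds at the endpoint $(1+\alpha)\gamma=2$, which [9, Lemma 6] admits in finite dimensions. In that case (3.2) holds with $\mu=0$ for even $k$ and with $\mu=m(\gamma)$ for odd $k$, so $Fw^{2k+1}\to0$. By (2.2), $F$ is nonexpansive, and hence $\|Fw^{2k+2}\|\le(1+\gamma)\|Fw^{2k+1}\|\to0$. The rest of the proof is unchanged.

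### 3.2. Linear convergence results.

In the next theorem, (3.3), (3.5) and R-linear convergence are the conclusions of [10, Theorem 3.2]. Inequality (3.4) improves the two-step factor $\tau$ obtained there to $\tau\tau'$.

**Theorem 3.2.** *In addition to the assumptions of Theorem 3.1, let $T^{-1}$ be Lipschitz continuous at $0$ with modulus $a>0$, and let $z^*$ be the solution of (1.1). Define $\tau,\tau'\in(0,1)$ by*
$$\tau:=1-m(\gamma)\frac{c^2}{a^2+c^2},\qquad \tau':=1-m\big((1+\alpha)\gamma\big)\frac{c^2}{a^2+c^2}.$$
*Then there is an integer $\hat k\ge0$ such that, for all $k>\hat k$,*
$$\|z^{k+1}-z^*\|^2\le\tau\|w^k-z^*\|^2, \tag{3.3}$$
$$\|w^{k+2}-z^*\|^2\le\tau\tau'\|w^k-z^*\|^2. \tag{3.4}$$
*Consequently $\|z^k-z^*\|^2=O\big((\tau\tau')^{k/2}\big)$, so $\{z^k\}$ converges strongly and R-linearly to $z^*$. Moreover, for all sufficiently large $k$,*
$$\|z^k-z^*\|^2\le\tau^{\lfloor k/2\rfloor-1}\|z^2-z^*\|^2. \tag{3.5}$$

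*Proof.* By (3.2), $Fw^k\to0$. Choose $\hat k$ so that $\|Fw^k\|\le c\delta$ for $k>\hat k$. For such $k$, (2.1), (2.3) and Lemma 2.1 give
$$\|w^k-z^*\|^2=D(w^k)+\|Jw^k-z^*\|^2\le D(w^k)+\frac{a^2}{c^2}\|Fw^k\|^2\le\frac{a^2+c^2}{c^2}D(w^k).$$
Inserting this in (2.4), we get
$$\|w^k-\lambda Fw^k-z^*\|^2\le\Big(1-m(\lambda)\frac{c^2}{a^2+c^2}\Big)\|w^k-z^*\|^2\qquad\forall\lambda\in(0,2). \tag{3.6}$$
The choice $\lambda=\gamma$ is (3.3). Applying (3.6) to two consecutive steps of (3.1) gives (3.4). Together they yield
$$\|z^k-z^*\|^2=O\big((\tau\tau')^{k/2}\big)=o\big(\tau^{k/2}\big).$$
This proves (3.5) for large $k$ if $z^2\ne z^*$. If $z^2=z^*$, then $z^k=w^k=z^*$ for all $k\ge2$, and (3.5) is trivial. $\square$

This completes the proofs of the two theorems. The next two remarks are not used in them.

**Remark 3.2.** Theorem 3.2 makes explicit two restrictions that appear in [10] only within the proof of the corresponding theorem. Neither can simply be dropped.

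- *The bound on $\alpha$.* Condition (ii) is used in [10, (3.18)]. For $T=I$ on $\mathbb R$ and $c=\gamma=1$, we have $z^{2k+2}=\frac{1-\alpha}{4}z^{2k}$ for $k\ge1$. This diverges when $\alpha>5$ and $z^2\neq0$.

- *The range of $k$ in (3.5).* The proof in [10] concludes (3.5) for large $k$. To do so, it iterates the two-step contraction back to $z^2$, although that contraction is known only beyond $\hat k$. The spare factor $\tau'<1$ closes this gap.

  For small $k$ the bound can be false. Take $T(x)=\max\{-1,\min\{x,1\}\}$ on $\mathbb R$, with $c=\gamma=1$ and $\alpha=0$. Then (2.3) holds with $z^*=0$, $a=1$ and $\delta=\frac12$, so $\tau=\frac12$. Since $Jx=x-1$ for $x\ge2$, the choice $z^1=11$ gives $z^2=10$ and $z^4=8$. At $k=4$, (3.5) would read $64\le50$.

  If (2.3) holds without the restriction $\|v\|\le\delta$, then we may take $\hat k=0$, and (3.3) and (3.4) give (3.5) for every $k\ge2$.

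**Remark 3.3.** Identity (2.5) also gives the optimal one-step factor of Gu and Yang [5, Theorem 3.1], without the multipliers used in their proof. Let $t=a/c$ and $x=w^k\ne z^*$ with $k>\hat k$. In the notation of Lemma 2.1, $\|u\|\le t\|r\|$, so $r\neq0$ and $s:=\langle u,r\rangle/\|r\|^2\in[0,t]$. For $\lambda\in(0,2)$, (2.5) gives
$$\frac{\|x-\lambda Fx-z^*\|^2}{\|x-z^*\|^2}\le1-\frac{\lambda(2-\lambda+2s)}{1+t^2+2s}\le\max\Big\{1-\frac{\lambda(2-\lambda)}{1+t^2},\ \Big(1-\frac{\lambda}{1+t}\Big)^2\Big\}.$$
The second inequality holds because the middle expression is monotone in $s$, and so is largest at $s=0$ or $s=t$.

We end with the error estimates, obtained by the usual contraction argument as in [10].

**Corollary 3.1.** *In the setting of Theorem 3.2, put $q:=\sqrt{\tau\tau'}$. If $2n>\hat k$ and $k\ge n$, then*
$$\|z^{2k}-z^*\|\le\frac{q^{\,k-n}}{1-q}\|z^{2n}-z^{2n+2}\|,\qquad \|z^{2k+1}-z^*\|\le\frac{\sqrt\tau\,q^{\,k-n}}{1-q}\|z^{2n}-z^{2n+2}\|.$$

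*Proof.* Recall that $w^{2j}=z^{2j}$. By (3.4),
$$\|z^{2n}-z^*\|\le\|z^{2n}-z^{2n+2}\|+q\|z^{2n}-z^*\|\quad\text{and}\quad\|z^{2k}-z^*\|\le q^{\,k-n}\|z^{2n}-z^*\|.$$
These give the first estimate. The second then follows from (3.3). $\square$

**Remark 3.4.** Since $q<\sqrt\tau$, Corollary 3.1 implies all four estimates of [10, Theorem 3.3] whenever $\hat k\le1$, for instance when (2.3) holds globally. Under the local condition alone, those estimates need not hold for every $k\ge1$. In the second example of Remark 3.2, the first of them would give $8\le2(1+\sqrt2)$ at $k=1$.

## 4. Conclusion

The extrapolated points of (1.2) form a generalized PPA whose relaxation parameter alternates between $\gamma$ and $(1+\alpha)\gamma$. Under conditions (i)-(iii), comparing each of its steps with an ordinary proximal step yields weak convergence. If $T^{-1}$ is also Lipschitz continuous at $0$, the same comparison yields eventual linear convergence, with a contraction at both steps of each cycle.
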